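# The Second Welfare Theorem with a Variable Desirable Direction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a weak Pareto optimum of a nonconvex economy at which the consumers are locally nonsatiated. Cornet proved that it is supported by a price in Clarke's normal cones if one agent has a desirable direction that is constant near the optimum. We determine how fast this direction may vary. It may be Lipschitzian with any finite number of goods, and merely continuous with at most three goods. With four or more goods, the theorem fails for every modulus of continuity weaker than Lipschitz, even with one consumer and a linear technology.

## 1. INTRODUCTION

This paper determines how much uniformity the second welfare theorem requires of a desirable direction. Arrow [1] and Debreu [6] proved the theorem for convex economies. Guesnerie [8] removed convexity by replacing optimization at given prices with first order conditions. Cornet [4, Thm. 3.1] expressed these conditions through Clarke's normal cone and showed that, apart from local nonsatiation, a hypothesis on a single agent is enough. This hypothesis, his condition (D), asks for one vector $e$ that moves all nearby points of the closure of the agent's set into its interior.

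In [4, Remark 3.1], an example with two goods shows that $e$ cannot be chosen freely at each point. This leaves open the case of a consumer whose desired basket $e(x)$ changes gradually with his consumption $x$. One might expect continuity to suffice, since the conclusion is local and of first order, and a continuous field is nearly constant near the optimum.

This expectation is correct with at most three goods. From four goods on, the exact threshold is Lipschitz continuity. The theorem fails, for instance, with the modulus $r\log\log(1/r)$, although this modulus satisfies Osgood's uniqueness condition for differential equations. In our example, the utility increases at unit rate along every line $x+te(x)$, and no Pareto optimum has a supporting price.

Section 2 describes the model. Section 3 states the counterexample (Theorem 3.1), which is the main result, and the matching positive result (Theorem 3.2), and compares them with earlier work. The proofs are in Section 4. The counterexample is built on a snowflake curve, obtained by corrugations of the kind introduced by Nash [14] and Kuiper [11].

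## 2. THE MODEL

We use the model of [4]. There are $\ell$ goods, $m$ consumers and $n$ firms. Consumer $i$ has a consumption set $X_i\subset\mathbb R^\ell$, and $P_i(x_1,\dots,x_m)\subset X_i$ is his set of strictly preferred bundles. Firm $j$ has a production set $Y_j\subset\mathbb R^\ell$, and the total endowment is $\omega$. We write $B(x,\varepsilon)$ for the open Euclidean ball and, given an allocation $((x_i^*),(y_j^*))$, we put $P_i^*=P_i(x_1^*,\dots,x_m^*)$.

**DEFINITION 2.1** An allocation $((x_i^*),(y_j^*))\in\prod_iX_i\times\prod_jY_j$ is *feasible* if $\sum_ix_i^*-\sum_jy_j^*=\omega$. It is a *weak Pareto optimum* if, moreover, no feasible allocation $((x_i),(y_j))$ has $x_i\in P_i^*$ for all $i$.

Every Pareto optimum is a weak one, and the two notions agree when $m=1$.

A vector $v\ne0$ is *perpendicular* to a set $C$ at $c\in\operatorname{cl}C$ if $c$ is a nearest point of $\operatorname{cl}C$ to $c+v$. A *limiting normal* to $C$ at $c^*$ is a limit of vectors $v_q/\|v_q\|$, where $v_q$ is perpendicular to $C$ at $c_q$ and $c_q\to c^*$. Clarke's normal cone $N_C(c^*)$ is the closed convex cone generated by $0$ and the limiting normals [3, 2.5.7].

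**DEFINITION 2.2** A feasible allocation with $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ is a *price quasi-equilibrium* if some $p^*\neq0$ satisfies
$$-p^*\in N_{P_i^*}(x_i^*)\ \text{ for all } i,\qquad p^*\in N_{Y_j}(y_j^*)\ \text{ for all } j .$$

**DEFINITION 2.3** A *desirable field* for $C$ at $c^*\in\operatorname{cl}C$ is a map $e:\operatorname{cl}C\cap B(c^*,\varepsilon)\to\mathbb R^\ell$, for some $\varepsilon>0$, such that
$$c+te(c)\in\operatorname{int}C\qquad\text{for all } c\in\operatorname{cl}C\cap B(c^*,\varepsilon)\text{ and all } t\in(0,\varepsilon).$$
An allocation *admits* the field $e$ if $e$ is a desirable field for some $P_i^*$ at $x_i^*$, or for some $-Y_j$ at $-y_j^*$.

Cornet's condition (D) is the existence of a constant desirable field.

A *modulus* is a continuous, increasing, concave function $\mu$ on $[0,\infty)$ with $\mu(0)=0$. A map $e$ is *$\mu$-continuous* if $\|e(c)-e(c')\|\le L\mu(\|c-c'\|)$ for some constant $L$.

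**REMARK 2.1** By concavity, either $\mu(r)/r$ is bounded, in which case $\mu$-continuous maps are Lipschitzian, or $\mu(r)/r\to\infty$ as $r\to0$.

## 3. STATEMENT OF THE RESULTS

We begin with the counterexample.

**THEOREM 3.1** *Let $\ell\ge4$ and let $\mu$ be a modulus with $\mu(r)/r\to\infty$ as $r\to0$. There exist a continuous function $u:\mathbb R^\ell\to\mathbb R$, a bounded $\mu$-continuous map $e:\mathbb R^\ell\to\mathbb R^\ell$ and a one-dimensional subspace $Y$ such that:*

*(i) $u(x+te(x))=u(x)+t$ for all $x\in\mathbb R^\ell$ and $t\in\mathbb R$;*

*(ii) $u=0$ on $Y$;*

*(iii) the set $P=\{u>0\}$ satisfies $N_P(x)\subset Y$ for all $x\in Y$.*

*Consequently, in the economy with one consumer of utility $u$, one firm with production set $Y$, and $\omega=0$, Pareto optima exist, each of them admits the desirable field $e$, and none of them is a price quasi-equilibrium.*

By (i), this consumer is locally nonsatiated everywhere, and the same field is desirable at every utility level. The next result shows that neither hypothesis of Theorem 3.1 can be relaxed.

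**THEOREM 3.2** *A weak Pareto optimum with $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ is a price quasi-equilibrium in each of the following cases:*

*(a) it admits a Lipschitzian desirable field;*

*(b) $\ell\le3$ and it admits a continuous desirable field.*

*In case (a), the normal vectors in Definition 2.2 can be taken to be limiting normals.*

As in [4], the sets of the other agents are arbitrary. The two theorems and Remark 2.1 give the complete classification.

**COROLLARY 3.3** *For an integer $\ell\ge1$ and a modulus $\mu$, the following are equivalent:*

*(i) in every economy with $\ell$ goods, every weak Pareto optimum that satisfies $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ and admits a $\mu$-continuous desirable field is a price quasi-equilibrium;*

*(ii) $\ell\le3$, or $\mu(r)=O(r)$ as $r\to0$.*

We now compare these results with later versions of Cornet's theorem. Khan [10] and Mordukhovich [12] replaced Clarke's cone by the smaller cone of limiting normals. Theorem 3.2(a) has this stronger conclusion, while Theorem 3.1 applies to every normal cone contained in Clarke's. The net demand qualification of [12] and the asymptotic inclusion condition of Jofré and Rivera [9] weaken (D), but they still move the sets by translations. They do not cover Theorem 3.2(a); see Remark 3.2.

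Nonlinear deformations are allowed in the extremal principles of Mordukhovich, Treiman and Zhu [13] and of Cuong, Kruger and Thao [5]. These principles produce normals to the *deformed* sets. Theorem 3.1 shows that one cannot in general return to normals to the original sets, even when the deformation is a flow along straight lines whose velocity is as close to Lipschitzian as one wishes. Theorem 3.2(a) is the easy part of the classification. It adapts the principle that small Lipschitzian perturbations preserve covering properties [7].

The closest counterexample we know is due to Bressan [2], who answered a question of Sussmann. He found two closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone to one and the Clarke tangent cone to the other are strongly transversal. His example already shows that Clarke's cones need not be compatible with arguments based on continuity alone. Theorem 3.1 obtains such a failure for a set that is pushed into its own interior along straight lines, and it does so for every non-Lipschitz modulus.

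We close this section with two remarks.

**REMARK 3.1** For $\ell=4$, the example can be placed in the positive orthant. In the coordinates $\mathbb R\times\mathbb C\times\mathbb R$ of Section 4, we have $e=(1,-g,0)$ with $|g|\le2$, and $Y$ is the last axis. Apply a linear isomorphism that sends $(1,0,0)$ to $(1,1,1,1)$, sends $(0,0,1)$ to $(1,-1,0,0)$, and is small on the factor $\mathbb C$. All normal cones are transformed by its inverse transpose, so the failure persists.

Now translate the preferences by $\omega=(1,1,1,1)$ and restrict them to $\mathbb R^4_+$. The desired basket contains a positive amount of every good, and the firm converts the first two goods into each other one for one. No Pareto optimum with strictly positive consumption is a price quasi-equilibrium.

**REMARK 3.2** A Lipschitzian field need not yield a qualification by translations. On $\mathbb R^3$ take $u(s,z,w)=s-|z-sw|^{1/2}$, $P=\{u>0\}$, $Y=\{u\le0\}$ and $\omega=0$. The origin is an optimum with desirable field $(1,w,0)$.

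If both points $a\pm(0,0,\varepsilon/2)$ lie in $P$, then $a_1>0$ and $\varepsilon a_1<2a_1^2$. So for $\|a\|<\varepsilon/2$ one of them lies in $Y$. Hence, for every $\varepsilon>0$,
$$B(0,\varepsilon/2)\subset\big(\operatorname{cl}P\cap B(0,\varepsilon)\big)-\big(Y\cap B(0,\varepsilon)\big).$$
Since $0\notin P-Y$, no small translate of the right-hand side is contained in $P-Y$. Such translates are what [4, Lemma 4.1], [9] and [12] require.

## 4. PROOFS

For Theorem 3.1 we identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$ and write $x=(s,z,w)$. For fixed $s<0$ and $w$, the bundles with $u\le0$ will form a small square in the $z$-plane. As $s\uparrow0$, the square shrinks to a point. As $w$ varies, it slides roughly along a diagonal, at a speed that tends to infinity as $s\uparrow0$. This forces the perpendiculars to the preferred set to approach the direction of the $w$-axis.

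The first two lemmas construct the squares. Primes denote derivatives in $w$, and we put $R=1.0005$.

**LEMMA 4.1** *Let $\mu$ be as in Theorem 3.1. There are smooth $2\pi$-periodic curves $\gamma_q:\mathbb R\to\mathbb C$ and numbers $\rho_q>0$ $(q\ge0)$, with $\gamma_0(w)=\exp(iw)$, such that, writing $d_q=\rho_q\gamma_q'$, we have at every point*
$$R\le|\gamma_{q+1}'/\gamma_q'|\le2,\qquad |\arg(\gamma_{q+1}'/\gamma_q')|\le\tfrac1{10},\tag{1}$$
$$|d_q'|\le\tfrac1{10}|\gamma_q'|,\tag{2}$$
$$|\gamma_{q+1}-\gamma_q|+|d_{q+1}|\le\tfrac1{10}|d_q|,\tag{3}$$
*and such that $\gamma_q$ converges uniformly to a $\mu$-continuous function $g$.*

**PROOF.** Choose $r_q\downarrow0$ such that $2^{q+1}r\le\mu(r)$ for $r\le r_q$. With $a=1/20$, put
$$H(\theta)=-ia\cos\theta+\tfrac{a^2}8\sin2\theta,\qquad h(\theta)=1+\tfrac{dH}{d\theta}=1+ia\sin\theta+\tfrac{a^2}4\cos2\theta .$$
Then $|h-1|<0.06$, and
$$|h|^2\ge1+\tfrac{a^2}2\cos2\theta+a^2\sin^2\theta=1+\tfrac{a^2}2>R^2 .$$

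Suppose that $\gamma_q$ has been constructed and that $\gamma_q'$ does not vanish. By periodicity, we can take $\rho_q$ so small that (2) holds, that $4\max|d_q|\le\mu(r_{q+1})$, and that $|d_q|\le|d_{q-1}|/20$ if $q\ge1$. For a positive integer $\nu$, define
$$\gamma_{q+1}(w)=\gamma_q(w)+\nu^{-1}\gamma_q'(w)H(\nu w).$$
Uniformly in $w$, we have $\gamma_{q+1}-\gamma_q=O(1/\nu)$ and $\gamma_{q+1}'/\gamma_q'=h(\nu w)+O(1/\nu)$. For large $\nu$ we therefore obtain (1) and $|\gamma_{q+1}-\gamma_q|\le|d_q|/20$. This completes the induction and gives (3).

By (3), the curves converge uniformly to a bounded function $g$, and $|g-\gamma_q|\le|d_q|$. By (1), $|\gamma_q'|\le2^q$. If $r=|w_1-w_2|$ lies in $(r_{q+1},r_q]$, then
$$|g(w_1)-g(w_2)|\le2^qr+2\max|d_q|\le\tfrac12\mu(r)+\tfrac12\mu(r_{q+1})\le\mu(r).$$
Distances $r>r_0$ are covered by the boundedness of $g$. ∎

For $\tau=q+\theta$ with $\theta\in[0,1]$, we interpolate linearly:
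$$\gamma(\tau,w)=(1-\theta)\gamma_q(w)+\theta\gamma_{q+1}(w),\qquad d(\tau,w)=(1-\theta)d_q(w)+\theta d_{q+1}(w).$$
By (1), $d$ never vanishes. Let $|\zeta|_1=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$. This is the maximum of the four real linear forms $\lambda(\zeta)=\pm\operatorname{Re}\zeta\pm\operatorname{Im}\zeta$, each of norm $\sqrt2$. Put
$$Q(\tau,\xi,w)=\frac{\xi-\gamma(\tau,w)}{d(\tau,w)},\qquad \Omega_\tau(w)=\{\xi\in\mathbb C:\ |Q(\tau,\xi,w)|_1\le1\}.$$
Thus $\Omega_\tau(w)$ is the square with vertices $\gamma\pm d$ and $\gamma\pm id$. The function $Q$ is continuous, and it is smooth on each slab $q\le\tau\le q+1$. At integer $\tau$, the symbol $\partial_\tau Q$ denotes either one-sided derivative.

**LEMMA 4.2** *(a) Wherever $|Q|_1=1$, we have, for each of the four forms $\lambda$,*
$$|\partial_\tau Q|\le\frac1{|d|},\qquad |\lambda(\partial_wQ)|\ge\frac{R^{\tau-1}}{4|d|}.$$

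*(b) If $0\le\tau_1<\tau_2$, then $\Omega_{\tau_2}(w)\subset\operatorname{int}\Omega_{\tau_1}(w)$. Every $\Omega_\tau(w)$ lies in the disc $|\xi|\le2$ and contains $g(w)$ in its interior.*

**PROOF.** Let $\tau=q+\theta$ and $|Q|_1=1$, so that $|Q|\le1$. The numbers $\gamma'$, $d$ and $d_q$ lie in the sector spanned by $\gamma_q'$ and $\gamma_{q+1}'$, whose angle is at most $1/10$. In particular,
$$|\gamma'|\ge\cos(\tfrac1{10})\big((1-\theta)|\gamma_q'|+\theta|\gamma_{q+1}'|\big).$$
Hence $|\gamma'|\ge R^{\tau-1}/2$ by (1), and $|d'|\le|\gamma'|/9$ by (2). It follows that
$$\partial_wQ=-\frac{\gamma'}d\Big(1+Q\frac{d'}{\gamma'}\Big)=-\Big|\frac{\gamma'}d\Big|(1+E_1),\qquad|E_1|\le\tfrac1{10}+\tfrac19<\tfrac14 .$$
Since $\lambda(1)=\pm1$ and $|\lambda(E_1)|<1/2$, this gives the second inequality in (a). Similarly, by (3),
$$\partial_\tau Q=\frac{d_q}d\Big(Q-\frac{\gamma_{q+1}-\gamma_q+Qd_{q+1}}{d_q}\Big)=\Big|\frac{d_q}d\Big|(Q+E_2),\qquad|E_2|\le\tfrac15 .\tag{4}$$
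The first inequality follows, because $|d_q|\le|d_0|=\rho_0\le1/10$.

By (4), $\lambda(\partial_\tau Q)>0$ for each form with $\lambda(Q)=1$. So the one-sided derivatives of $\tau\mapsto|Q(\tau,\xi,w)|_1$ are positive wherever this function equals $1$. Once it is at least $1$, it is therefore greater than $1$ at all later times. This is the inclusion in (b).

All the squares thus lie in $\Omega_0(w)$, which lies in the disc. For $q\ge\tau+1$ we have $\gamma_q(w)\in\Omega_{\tau+1}(w)$. Hence $g(w)\in\Omega_{\tau+1}(w)\subset\operatorname{int}\Omega_\tau(w)$. ∎

**PROOF OF THEOREM 3.1** We first take $\ell=4$.

*Step 1: the utility function.* For $\sigma>0$, let
$$Z_\sigma(w)=\sigma\big(\Omega_{1/\sigma}(w)-g(w)\big).$$
By Lemma 4.2(b), these sets are compact convex neighborhoods of $0$, and $Z_{\sigma_1}(w)\subset\operatorname{int}Z_{\sigma_2}(w)$ for $\sigma_1<\sigma_2$. Their intersection is $\{0\}$ and their union is $\mathbb C$. Define
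$$f(\zeta,w)=\inf\{\sigma>0:\ \zeta\in Z_\sigma(w)\}.$$
Then $f$ is finite and nonnegative, and it vanishes exactly when $\zeta=0$. For $\sigma>0$, the nesting and the continuity of $Q$ give
$$f(\zeta,w)<\sigma\iff|Q(1/\sigma,\,g(w)+\zeta/\sigma,\,w)|_1<1,$$
and the same equivalence with both inequalities reversed. Both conditions are open in $(\zeta,w)$, so $f$ is continuous. Put
$$u(s,z,w)=s+f(z+sg(w),w),\qquad e(s,z,w)=(1,-g(w),0),\qquad Y=\{s=0,\ z=0\}.$$
The map $e$ is bounded and $\mu$-continuous. Both $w$ and $z+sg(w)$ are constant on the line $x+te(x)$, which gives (i). Assertion (ii) holds because $f(0,w)=0$.

By (i), $\operatorname{cl}P=\{u\ge0\}$. For $s<0$, write $\tau=-1/s$ and $\xi=\tau z$. The equivalence above, with $\sigma=-s$, gives
$$\operatorname{cl}P=\{s\ge0\}\cup\{s<0,\ |Q(\tau,\xi,w)|_1\ge1\}.\tag{5}$$

*Step 2: the perpendiculars.* Let $v=(v_s,v_z,v_w)$ be perpendicular to $P$ at $x=(s,z,w)$. Then $u(x)=0$, so $s\le0$. By the definition of a perpendicular,
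$$v\cdot b\le0\quad\text{whenever } x+tb\in\operatorname{cl}P\text{ for all small } t>0.\tag{6}$$

Suppose that $s=0$, so that $z=0$. Since $\operatorname{cl}P$ contains the half-space $\{s\ge0\}$, (6) shows that $v$ is a positive multiple of $(-1,0,0)$. But $\xi=3$ lies in none of the squares, so (6) also applies to $b=(-1,3,0)$. This is a contradiction.

Hence $s<0$ and $|Q(\tau,\xi,w)|_1=1$. Choose a form $\lambda$ with $\lambda(Q)=1$ at $x$, and regard $\lambda(Q)$ as a function of $(s,z,w)$. Its one-sided derivative at $x$ in the direction $b=(b_s,b_z,b_w)$ is
$$b_w\,\lambda(\partial_wQ)+\lambda\Big(\frac{\tau b_z+\tau\xi b_s}{d}+\tau^2b_s\,\partial_\tau Q\Big).$$
Let $(b_s,b_z)$ be any unit vector. By Lemma 4.2, the second term is at most $\sqrt2(3\tau+\tau^2)/|d|$ in absolute value. The derivative is therefore positive if $b_w$ has the sign of $\lambda(\partial_wQ)$ and
$$|b_w|=\kappa(\tau):=8(3\tau+\tau^2)R^{1-\tau}.$$
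By (5), inequality (6) applies to this $b$. As $(b_s,b_z)$ was arbitrary, we conclude that
$$\|(v_s,v_z)\|\le\kappa(\tau)\,|v_w| .$$
When $x$ tends to a point of $Y$, we have $\tau\to\infty$ and $\kappa(\tau)\to0$. So every limiting normal to $P$ at a point of $Y$ belongs to $Y$. Since $Y$ is a subspace, (iii) follows.

*Step 3: conclusion.* For $\ell>4$, let $u$ and $e$ be independent of the additional coordinates, and complete $e$ and $Y$ by zeros. Perpendiculars to $P\times\mathbb R^{\ell-4}$ have zero additional coordinates, so (i)–(iii) persist.

The feasible allocations of the economy are the pairs $(x,x)$ with $x\in Y$. By (ii) they are all Pareto optimal, with preferred set $P$. By (i) they admit the field $e$. A supporting price would satisfy $-p^*\in N_P(x)\subset Y$ and $p^*\in N_Y(x)=Y^\perp$, which forces $p^*=0$. ∎

We turn to the positive results. For a closed set $A\ni0$, let $T$ be the polar cone of $N_A(0)$. We use two standard facts.

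- A vector $v$ lies in $T$ if and only if, for all $a_q\to0$ in $A$ and all $t_q\downarrow0$, there are $v_q\to v$ with $a_q+t_qv_q\in A$ [3, 2.4.5].
- If $v\in\operatorname{int}T$, there is a closed ball $V$ centered at $v$ such that $\delta V\subset A$ for all small $\delta>0$ (Rockafellar [15]; see [3, 2.5.8]).

The next lemma is the usual Euler polygon construction.

**LEMMA 4.3** *For each $\eta\in(0,1]$ there is $\delta_0>0$ with the following property. If $a\in A$ and $v\in T$ have norms at most $\delta_0$, then some continuous path $\alpha:[0,1]\to A$ satisfies $\|\alpha(\theta)-a-\theta v\|\le\eta\theta\|v\|$ for all $\theta$.*

**PROOF.** By the first fact and the compactness of the unit sphere of $T$, there is $\delta_0$ such that $\operatorname{dist}(a+v,A)\le\eta\|v\|$ whenever $a\in A$ and $v\in T$ have norms at most $3\delta_0$.

Let $\|a\|,\|v\|\le\delta_0$. Starting from $a$, add $v/q$ and project onto $A$, and do this $q$ times. The points obtained have norms at most $3\delta_0$. The polygonal path through them is $2\|v\|$-Lipschitzian and satisfies the required estimate. By Ascoli's theorem, a subsequence of these paths converges, as $q\to\infty$, to a path in $A$. ∎

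**PROOF OF THEOREM 3.2** List the sets $P_i^*-x_i^*$ and $y_j^*-Y_j$ as $C_1,\dots,C_K$, in such a way that $C_1$ has the desirable field $e$ at $0$. Put $A_k=\operatorname{cl}C_k$, so that $0\in A_k$. We must find a nonzero vector in $\bigcap_kN_{A_k}(0)$; its opposite is then the price.

Weak optimality gives $0\notin\sum_kC_k$. The sum of an open set and of other sets is unchanged when the latter are replaced by their closures [4, Lemma 4.2]. Therefore
$$te(a_1)+\sum_{k=1}^Ka_k\ne0\qquad\text{if } a_k\in A_k,\ \|a_1\|<\varepsilon,\ 0<t<\varepsilon.\tag{7}$$
In particular, $e_0:=e(0)\neq0$.

*Part (a).* Let $L$ be a Lipschitz constant of $e$. For small $t>0$, let $(a_k)$ minimize
$$\Big\|te(a_1)+\sum_ka_k\Big\|+\sum_k\|a_k\|^2$$
subject to $a_k\in A_k$ and $\|a_k\|\le\varepsilon/2$. Comparison with the origin gives $\sum_k\|a_k\|^2\le t\|e_0\|$, so the norm constraints are not binding. By (7), the vector $te(a_1)+\sum_ka_k$ is nonzero. Let $v_t$ be the unit vector opposite to it.

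Varying the $k$-th point alone gives
$$v_t\cdot(a-a_k)\le\eta_t\|a-a_k\|\quad\text{for } a\in A_k\text{ near } a_k,\qquad \eta_t:=tL+2\sqrt{t\|e_0\|}+t .$$
For small $\sigma\in(0,t)$, let $a$ be a nearest point of $A_k$ to $a_k+\sigma v_t$. Then $\|a_k+\sigma v_t-a\|\le\sigma$, so $a$ is near $a_k$, and
$$\|a-a_k\|^2\le2\sigma\,v_t\cdot(a-a_k)\le2\sigma\eta_t\|a-a_k\| .$$
Thus $a_k+\sigma v_t-a$ differs from $\sigma v_t$ by at most $2\sigma\eta_t$. For small $t$ it is nonzero, hence perpendicular to $A_k$ at $a$. Since $\eta_t\to0$, any cluster point of $v_t$ as $t\to0$ is a limiting normal at $0$ to every $A_k$.

*Part (b).* Suppose that $\bigcap_kN_{A_k}(0)=\{0\}$. Let $T_k$ be the polar of $N_{A_k}(0)$, and put $S=\sum_{k\ge2}T_k$ and $\Gamma=\mathbb R_+e_0+S$. The convex cone $T_1+S$ has polar $\{0\}$, so
$$T_1+S=\mathbb R^\ell.\tag{8}$$
Moreover $e_0\in T_1$, by the continuity of $e$ and the first fact above. We contradict (7) in each of three cases. Throughout, $\delta>0$ is small and $o(\cdot)$ refers to $\delta\to0$.

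*Case 1: $T_1$ has an interior point $b$.* Decomposing $-e_0-b$ by (8), we find $v_1\in\operatorname{int}T_1$ and $v_k\in T_k$ with $e_0+\sum_kv_k=0$. Let $V$ be a closed ball centered at $v_1$ such that $\delta V\subset A_1$ for small $\delta$. For $k\ge2$, Lemma 4.3 gives points $a_k=\delta v_k+o(\delta)$ in $A_k$. The continuous map
$$a_1\mapsto-\delta e(a_1)-\sum_{k\ge2}a_k$$
equals $\delta v_1+o(\delta)$ uniformly on $\delta V$, so it sends $\delta V$ into itself. By Brouwer's theorem it has a fixed point, contrary to (7).

*Case 2: $\Gamma$ has an interior point $b_0$.* Decomposing $-e_0-2b_0$ by (8), we find $v_1\in T_1$ and $b\in\operatorname{int}\Gamma$ with $v_1+e_0+2b=0$. The point $b$ is interior to a simplex contained in $\Gamma$. So there are $\rho\in(0,1)$ and $M\ge1$ such that every vector within distance $\rho$ of $b$ can be written as
$$te_0+\sum_{k\ge2}v_k,\qquad t\ge0,\quad v_k\in T_k,\quad t+\sum_{k\ge2}\|v_k\|\le M .$$
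Put $\eta=\rho/(2M)$ and $\delta_q=2^{-q}\delta$. Fix a point $a_1=\delta v_1+o(\delta)$ in $A_1$. For small $\delta$ we have $\|e(a_1)-e_0\|\le\eta$.

We construct numbers $t^q$ and points $a_k^q\in A_k$ $(k\ge2)$ such that
$$y^q:=-a_1-t^qe(a_1)-\sum_{k\ge2}a_k^q\quad\text{satisfies}\quad\|y^q-2\delta_qb\|\le\rho\delta_q .$$
For $q=0$, take $t^0=\delta$ and $a_k^0=0$. At stage $q$, write $y^q-\delta_qb=te_0+\sum_{k\ge2}v_k$ as above, now with $t+\sum_{k\ge2}\|v_k\|\le M\delta_q$. Put $t^{q+1}=t^q+t$, and use Lemma 4.3 to choose $a_k^{q+1}\in A_k$ within $\eta\|v_k\|$ of $a_k^q+v_k$. Then
$$\|y^{q+1}-2\delta_{q+1}b\|\le\eta M\delta_q=\rho\delta_{q+1}.$$
The increments of $a_k^q$ have total length at most $4M\delta$, so the lemma applies at every stage when $\delta$ is small. The sequences converge, with $\lim t^q\in[\delta,(1+2M)\delta]$ and $\lim y^q=0$. This contradicts (7).

*Case 3: $T_1$ and $\Gamma$ have empty interiors.* Their linear spans are proper subspaces that both contain $e_0$ and, by (8), sum to $\mathbb R^\ell$. Since $\ell\le3$, we must have $\ell=3$, and there is a basis $(e_0,b_1,b_2)$ with
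$$T_1\subset\operatorname{span}(e_0,b_1),\qquad S\subset\operatorname{span}(e_0,b_2).$$
By (8), $T_1$ contains vectors $v^\pm$ with $b_1$-coordinate $\pm1$, and $S$ contains vectors $y^\pm$ with $b_2$-coordinate $\pm1$. Let $M_0$ be the sum of the absolute values of the $e_0$-coordinates of these four vectors, and let $M=M_0+2$. Write $-Me_0=v^0+y^0$ with $v^0\in T_1$ and $y^0\in S$.

By Lemma 4.3, we can choose a point $\delta v^0+o(\delta)$ in $A_1$ and follow two paths from it, in the directions $\delta v^+$ and $\delta v^-$. We do the same in each $A_k$, $k\ge2$, with the components of $y^0$ and $y^\pm$, and add the results. This gives continuous maps $\alpha:[-1,1]\to A_1$ and $\beta:[-1,1]\to\sum_{k\ge2}A_k$ such that, uniformly for $\theta\in[0,1]$,
$$\alpha(\pm\theta)=\delta(v^0+\theta v^\pm)+o(\delta),\qquad\beta(\pm\theta)=\delta(y^0+\theta y^\pm)+o(\delta).$$
On the box $[1,2M]\times[-1,1]^2$, consider the continuous map
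$$\Phi(t,\theta_1,\theta_2)=te(\alpha(\theta_1))+\delta^{-1}\big(\alpha(\theta_1)+\beta(\theta_2)\big).$$
Up to a uniform error $o(1)$, its $e_0$-coordinate is within $M_0$ of $t-M$, and its other coordinates are $\theta_1$ and $\theta_2$. So each coordinate has opposite signs on the two corresponding faces of the box. By the Poincaré–Miranda theorem, $\Phi$ has a zero, contrary to (7). ∎

We end with a remark on the role of the dimension.

**REMARK 4.1** The assumption $\ell\le3$ is used only in Case 3, where it allows a single path in each set to do the work. Cases 1 and 2 hold in every dimension. In the example of Theorem 3.1, Case 1 therefore shows that $N_P(x)$ contains a line for each $x\in Y$, so that $N_P(x)=Y$. The consumer thus has nonzero marginal prices at every optimum, all orthogonal to those of the firm.

The proof of Theorem 3.2(b) relies on the convexity of Clarke's cones. We do not settle whether it holds with limiting normals.
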